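# Optimal Collaborative Learning of Stochastic Bandits over a Social Network without Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $m$ agents who play the same $K$-armed stochastic bandit for $n$ rounds. Each agent sees the actions and rewards of its neighbours in a social network, but cannot send messages. For this model, Kolla, Jagannathan and Gopalan bounded the regret of the network by the domination number times the regret of one agent, plus an additive term. We remove the domination number and determine the optimal worst-case additive term. On every connected network, a single anytime policy has expected network regret
$$O\Big(m\sqrt K+\min\Big\{\sum_{i:\Delta_i>0}\frac{\ln n}{\Delta_i},\ \sqrt{Kmn}\Big\}\Big),$$
where the $\Delta_i$ are the gaps of the arms. On circular networks, even unlimited messages cannot improve this guarantee by more than a constant factor in the worst case. We also show that the absence of messages is a real restriction: on some star networks it increases the minimax regret by a power of $K$. Finally, a variant that knows the horizon also attains the Lai–Robbins constant.

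## I. Introduction

This paper concerns the collaborative Multi-Armed Bandit (MAB) model of Kolla, Jagannathan and Gopalan [1]. Agents sit at the nodes of a graph and face a common set of arms. In each round every agent plays an arm, and its neighbours see the choice and the reward. Nothing else is exchanged. The model suits users who can see what their friends choose, but who have no channel for forwarding the experience of strangers.

The main result of [1] concerns the Follow Your Leader (FYL) policy, in which the nodes of a dominating set $D$ learn and the other nodes imitate them. With $H=\sum_{i:\Delta_i>0}1/\Delta_i$, Theorem 6 of [1] bounds the expected network regret by
$$8|D|\,H\ln n+O\Big(m\sum_i\Delta_i\Big).$$
On a graph of bounded degree, $|D|$ is of order $m$, so this bound has the same order as the regret of isolated agents.

The authors of [1] ask for the least regret possible under such local information, and whether signalling through actions can help. Signalling faces two obstacles. Every symbol is an arm pull and so incurs regret. Moreover, an agent emits only one symbol per round, however many neighbours it has.

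### A. Our Contributions

First, we propose the Knockout-Network policy and prove the bound in the abstract (Theorem 1). The implied constant is absolute. The policy does not know the horizon, uses only private randomness, and never looks at the rewards of other agents.

Second, we show that the bound is minimax optimal on circular networks for all $m,K,n$, and on every connected network when $n\ge m$ or $K$ is fixed (Theorem 2 and Corollary 2).

Third, we separate this model from message passing. On a suitable star, messages allow regret $O(K^2)$, while every policy without them suffers $\Omega(K^{13/6}/\ln^2K)$ (Theorem 3). Hence no general simulation of messages by actions can preserve regret.

Finally, we add a short preliminary stage that yields the exact asymptotic constant when the horizon is known and the best arm is unique (Theorem 4).

### B. Related Work

Later analyses in which only the neighbours' samples are shared retain a clique cover or domination number in the leading term; see, for example, [2]. Jung, Kannan and Lutz [3] show that an agent who watches a UCB learner can have bounded regret on each fixed instance. This already suggests that $|D|$ is removable as $n\to\infty$, but it does not give an optimal bound uniformly over instances.

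Bounds with a centralised leading term are known when messages are allowed. Martínez-Rubio et al. [4] and Howson et al. [5] obtain them with graph-dependent additive terms, and Wang et al. [6] attain the asymptotically optimal constant.

The closest work is that of Barnea, Lancewicki and Mansour [7]. Summed over the agents, their bound is $O(H\ln n+mK^2+mK\sqrt{\ln n})$, or $O(H\ln n+mK\ln n)$ for a variant. Their minimax bound has leading term $\sqrt{Kmn\ln n}$, and their lower bound has an additive $\sqrt K$ per agent. For network regret, Theorem 1 closes both gaps, and it does so without messages. Unlike [7], we do not bound the regret of each individual agent.

Our policy borrows several ideas. Knockout tournaments with growing sample sizes appear in [8], and screening against a reference arm in [9]. Our confidence widths resemble those of MOSS [10]. Clusters cut from a spanning tree are used in [7]. Communication through arm choices is used with collisions in [11], and with globally observed actions in [12]. What is new here is a signalling scheme whose regret is dominated by that of sampling, together with an analysis that sums over all time scales without a logarithmic loss.

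*Organization.* Section II fixes the model. Section III gives the policy and the main theorem, Section IV the lower bounds, and Section V the asymptotically optimal variant. Section VI lists open questions. The proofs are in the appendices.

## II. System Model

Let $G$ be a connected undirected graph with $m$ nodes. There are $K\ge2$ arms with rewards in $[0,1]$ and unknown means $\mu_i$. Write $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. Several arms may be optimal.

In round $t$, agent $v$ plays an arm $a^v(t)$ and receives an independent reward. It then observes the actions and rewards of its neighbours. The expected regret of the network is
$$R(n)=\mathbb E\sum_{v}\sum_{t=1}^n\Delta_{a^v(t)}.$$
As with FYL, the policy may be designed with knowledge of $G$. Agents have private coins but no shared randomness.

We write $x\lesssim y$ for $x\le Cy$, where $C$ denotes an absolute constant that may change from line to line. A *sample* of an arm is obtained by playing it and privately drawing a bit whose mean is the reward received. Samples of arm $i$ are therefore Bernoulli$(\mu_i)$.

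## III. The Knockout-Network policy

Let $M$ be the least power of $4$ with $M\ge\max\{K,64\}$, so that $M\le32K$. Let $\lambda$ be the least power of $2$ with $\lambda\ge\log_2M$.

The basic routine tries to improve on a given arm $a$, called the *anchor*. It has a *base size* $L_0$, which is a power of $2$.

**Definition 1** [Test and duel]. In a *test* of size $L=2^hL_0$, where $h\in\mathbb Z$, we draw $L$ fresh samples of an arm and $L$ of the anchor. The *deficit* is the anchor's total minus the arm's total. The arm fails, and is removed, if the deficit exceeds $z_h\sqrt L$, where $z_h=\sqrt{8+|h|}$. In a *duel* of size $L$, two arms receive $L$ fresh samples each. The larger total wins, with ties broken by a fair coin.

**Algorithm 1: Tournament.** The inputs are $a$, $L_0$, a parameter $\theta\in\{0,1/\lambda\}$, and $k$ slots, where $k$ is a power of $2$. Each slot is empty or holds an arm other than $a$, called an *entrant*. Put
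$$L_\ell=L_0\max\{2^{\lfloor \ell/2\rfloor},\,\theta2^\ell\}.$$

1. Each entrant takes tests of sizes $1,2,4,\dots,L_0$. Keep one copy of each surviving arm. Assign the slots to the leaves of a complete binary tree in uniformly random order.
2. For each level $\ell=0,\dots,\log_2k-1$, the remaining arms take the test of size $L_\ell$, unless they have already taken it. Arms at sibling nodes of height $\ell$ then duel with size $L_\ell$, and the winner moves to the parent. An unopposed arm also moves up.
3. The arm that reaches the top takes all remaining test sizes up to $kL_0$, in order. If it passes them, it is the *champion*.

To fill $k\le M$ slots *at random* means to draw them without replacement from $M$ tokens. There is one token for each arm other than $a$, and the rest are blank.

The policy runs in epochs indexed by $N=M,4M,16M,\dots$. In epoch $N$, let $s$ be the largest power of $2$ not exceeding $\min\{\sqrt N,m\}$, and set
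$$\tau=N/s,\qquad g=\min\{s,M\},\qquad \theta=\lambda^{-1}\,\mathbb I\{N\ge\lambda s^2\}.$$
Note that $\tau\ge\sqrt N\ge s\ge g$.

An epoch is *early* if $N\le m^2$. Then $s=\tau=\sqrt N$ and $\theta=0$, and the network is partitioned into *clusters*: rooted trees with at least $s$ nodes and depth less than $s$ (Lemma 1). The other epochs are *late*. They all have the same $s>m/2$, and they use one fixed spanning tree as their only cluster. In each cluster, agents are numbered in breadth-first order, and the first $g$ are called *hosts*.

Late epochs use two further rules.

**Definition 2** [Ownership]. If $s\ge M$, host $i$ owns arm $i$. Otherwise, identify the arms with distinct elements of the field $\mathbb F_M$, and the hosts with the cosets of a fixed additive subgroup of index $s$. Arm $i$ is owned by the coset containing $\alpha i$, where $\alpha$ is a uniform nonzero element.

In either case, the root draws $\alpha$ once, just before the first late epoch. It is relayed down the tree in binary, using two fixed arms as letters. This takes $m+\log_2M$ rounds.

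**Definition 3** [Suspension]. For $J$ a power of $2$, *era* $J$ consists of the late epochs with $4^J\le N<16^J$. In each era, every arm starts with two empty *ledgers* of (anchor, arm) sample pairs. The owner records the tests that it performs alone, and the root records the other tests. If, at the end of an epoch, a ledger has $t$ pairs and total deficit above $6\sqrt{Jt}$, the arm is *suspended* for the rest of the era.

An arm is *eligible* if it is neither the anchor nor suspended.

**Algorithm 2: Knockout-Network.** Every agent *holds* an arm, initially uniformly random, and plays it whenever it has no other task. In epoch $N$, each cluster does the following.

1. **Anchor.** The root's arm is relayed down the cluster. Every agent now holds it, and it is the anchor $a$.
2. **Heats.** If $s\ge M$, each host $i\le K$ nominates arm $i$ if it is eligible. If $s<M$, each host runs a tournament alone, with base size $N/M$, and nominates its champion, if any. In an early epoch this tournament has $8M/s$ slots filled at random. In a late epoch it has $M/s$ slots, holding the eligible arms that the host owns.
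3. **Final.** The cluster runs a tournament on the nominations, with $g$ slots and base size $N/g$. Each host performs its nominee's tests of size at most $\tau$ alone, and reports the nominee to the root if it survives. The root conducts the rest with pooled samples (Lemma 2).
4. **Suspensions.** In a late epoch, the root tells the hosts which arms its own ledgers have just suspended.
5. **Update.** The champion of the final, or $a$ if there is none, is relayed down the cluster. Every agent holds it from the start of the next epoch.

**Theorem 1.** *For every connected network, every bandit with rewards in $[0,1]$, and every $n\ge1$, Knockout-Network satisfies*
$$R(n)\le C\Big(m\sqrt K+\min\big\{H\ln n,\ \sqrt{Kmn}\big\}\Big),\tag{1}$$
*where $C$ is an absolute constant.*

*Proof.* See Appendix A.

*Proof sketch.* Sample totals are written in an alphabet consisting of the anchor and the arms being sampled. Reporting them therefore costs no more, up to a constant, than collecting them. Each early epoch costs $O(\sqrt K)$ per agent, but there can be about $\log m$ such epochs. To avoid this factor, we show that each arm matters at essentially one scale, and that the $i$-th best arm reaches a given node of a tournament with probability $O(1/i)$. In late epochs, the ledgers limit the cost of testing arm $i$ to $O(\ln n/\Delta_i)$, plus a term charged to the anchors. A recursion then bounds the total cost of the anchors.

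### A. Application to typical networks

A dominating set has at least $m/(d+1)$ nodes when the maximum degree is $d$. This gives the following comparison.

**Corollary 1.** *On lines, circles, planar grids and all other connected networks of bounded degree, the coefficient of $H\ln n$ falls from order $m$ in the FYL bound to order $1$ in (1).*

## IV. Lower bounds on the expected regret

Let $R^*(G,K,n)$ be the infimum over policies of the worst-case value of $R(n)$. A single learner with $T$ pulls has worst-case regret at least $\frac1{20}\min\{T,\sqrt{KT}\}$ on Bernoulli bandits [13]. Such a learner can simulate the whole network, so
$$R^*(G,K,n)\gtrsim\min\{mn,\sqrt{Kmn}\}.\tag{2}$$

The next bound is the network version of the $\sqrt K$ lower bound of [7]. We include it for completeness.

**Theorem 2.** *On a line or a circular network, every policy has $R(n)\gtrsim m\min\{n,\sqrt K\}$ on some instance with $H=K-1$. This holds even if neighbours may exchange arbitrary messages in each round.*

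*Proof.* See Appendix B.

Take $n=\lceil\sqrt K\rceil$. It follows that any guarantee $CH\ln n+f(m,K)$ valid for all connected networks needs $f\gtrsim m\sqrt K$, once $m$ exceeds a large multiple of $\sqrt K\ln K$. Also, the first round alone gives $R^*\ge m/2$ on any network. Combining (1) with these lower bounds gives the following.

**Corollary 2.** *The relation*
$$R^*(G,K,n)=\Theta\big(\min\{mn,\ \sqrt{Kmn}+m\sqrt K\}\big)$$
*holds with absolute constants on lines and circles, and on every connected network when $n\ge m$. For fixed $K$, it holds on every connected network for all $n$.*

Thus messages are worth at most a constant factor on the hardest networks. On stars they are worth much more.

**Theorem 3.** *Let $G$ be the star with $K^2$ leaves, let $n=\lfloor K/\ln^2K\rfloor$, and let $K$ be sufficiently large. Then $R^*(G,K,n)\gtrsim K^{13/6}/\ln^2K$. If the centre may send messages, worst-case regret $O(K^2)$ is achievable.*

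*Proof.* See Appendix C.

The reason is that the centre soon learns which arms are poor, but cannot describe that set in $n$ actions. The leaves must then either explore too little or explore poor arms too.

## V. The Verify-then-Commit policy

The constant in (1) is large. When $n$ is known, the asymptotic constant can be made sharp by a preliminary stage, which adapts the double explore-then-commit method of Jin et al. [14]. Let $kl$ denote the Bernoulli KL divergence.

**Algorithm 3: Verify-then-Commit.** Put $u=\ln n$ and $\epsilon=u^{-1/16}$. If $mK>u^{1/8}$, run Knockout-Network. Otherwise proceed as follows, relaying each decision of the root down a spanning tree by one action per agent.

1. The root draws $\lceil\sqrt u\rceil$ samples of each arm, with means $\hat\mu_i$, and announces an empirically best arm $b$. Let $x_i=\hat\mu_i+2\epsilon$ and $y=\hat\mu_b-3\epsilon$. The root rejects at once if $y-x_i<\epsilon$ for some $i\ne b$.
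2. For $K\lceil u^2\rceil$ rounds everyone plays $b$, except that the root draws $t_i=\lceil u/kl(x_i,y)\rceil$ fresh samples of each $i\ne b$. It accepts if each of these sample means is at most $x_i$, and the mean of $\lceil u^2\rceil$ fresh samples of $b$ is at least $y+\epsilon$. Otherwise it rejects.
3. After acceptance everyone plays $b$ until the end. After rejection the agents start Knockout-Network.

**Theorem 4.** *Verify-then-Commit satisfies (1). Moreover, for each fixed connected network and each instance with a unique optimal arm,*
$$\limsup_{n\to\infty}\frac{R(n)}{\ln n}\le\sum_{i:\Delta_i>0}\frac{\Delta_i}{kl(\mu_i,\mu^*)}\le\frac H2.$$

*Proof.* See Appendix D.

For Bernoulli rewards, this equals the Lai–Robbins lower bound [15], which is stated for networks in [1, Theorem 2].

## VI. Concluding Remarks

Agents who merely watch their neighbours can match a centralised learner up to a constant factor and an additive $O(\sqrt K)$ per agent, on any connected network. The domination number plays no role, and the additive term is optimal in the worst case.

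Three questions remain. The first is the minimax regret of an arbitrary given graph when $K$ grows and $n<m$; Theorem 3 shows that it can differ from the answer with messages. The second is whether the regret can be shared equally among the agents. The third is whether advance knowledge of the graph can be dropped.

## References

[1] R. K. Kolla, K. Jagannathan, A. Gopalan, "Collaborative learning of stochastic bandits over a social network," arXiv:1602.08886.

[2] U. Madhushani, A. Dubey, N. E. Leonard, A. Pentland, "One more step towards reality: Cooperative bandits with imperfect communication," NeurIPS, 2021.

[3] C. Jung, S. Kannan, N. Lutz, "Quantifying the burden of exploration and the unfairness of free riding," arXiv:1810.08743.

[4] D. Martínez-Rubio, V. Kanade, P. Rebeschini, "Decentralized cooperative stochastic bandits," NeurIPS, 2019.

[5] B. Howson, S. Filippi, C. Pike-Burke, "QuACK: A multipurpose queuing algorithm for cooperative $k$-armed bandits," arXiv:2410.23867.

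[6] P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, A. Russo, "Optimal algorithms for multiplayer multi-armed bandits," AISTATS, 2020.

[7] I. Barnea, T. Lancewicki, Y. Mansour, "Individual regret in cooperative stochastic multi-armed bandits," NeurIPS, 2025; arXiv:2411.06501.

[8] M. Falahatgar, A. Orlitsky, V. Pichapati, A. T. Suresh, "Maximum selection and ranking under noisy comparisons," ICML, 2017.

[9] Z. Karnin, T. Koren, O. Somekh, "Almost optimal exploration in multi-armed bandits," ICML, 2013.

[10] J.-Y. Audibert, S. Bubeck, "Minimax policies for adversarial and stochastic bandits," COLT, 2009.

[11] E. Boursier, V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," NeurIPS, 2019.

[12] D. Feng, R. Parada, L. Jiang, S. Yi, W. Chang, "Robust multi-agent bandits with heavy-tailed rewards and information asymmetry," arXiv:2608.10529.

[13] P. Auer, N. Cesa-Bianchi, Y. Freund, R. E. Schapire, "The nonstochastic multiarmed bandit problem," SIAM J. Comput., 2002.

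[14] T. Jin, P. Xu, X. Xiao, Q. Gu, "Double explore-then-commit: Asymptotic optimality and beyond," arXiv:2002.09174.

[15] T. L. Lai, H. Robbins, "Asymptotically efficient adaptive allocation rules," Adv. Appl. Math., 1985.

[16] R. Chen, F. K. Hwang, "Stronger players win more balanced knockout tournaments," Graphs Combin., 1988.

## Appendix A

Theorem 1 rests on eight lemmas. Lemmas 1–3 implement the policy, Lemmas 4–5 analyse one tournament, and Lemmas 6–8 sum over epochs.

For the analysis, order the arms so that $\mu_1\ge\dots\ge\mu_K$, and put $\delta=10^{-3}$. Sums over $L$ and $\Lambda$ run over $1,2,4,\dots$. We use two facts throughout.

- By Hoeffding's inequality, the difference of two independent totals of $L$ samples exceeds its mean by $x\sqrt L$ or more with probability at most $e^{-x^2}$. In particular, an arm whose mean is lower by $d>0$ wins a duel of size $L$ with probability at most $e^{-Ld^2}$.
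- The function $\phi(y)=ye^{-y^2}$ satisfies $\phi\le1$ and $\sum_{j\in\mathbb Z}\phi(\beta^jy)\lesssim1$, uniformly in $y\ge0$, for $\beta\in\{\sqrt2,2\}$.

**Lemma 1.** *For $s\le m$, the nodes of $G$ can be partitioned into rooted trees, each with at least $s$ nodes and depth less than $s$.*

*Proof.* Root a spanning tree. While at least $s$ nodes remain, take a deepest node whose remaining subtree has at least $s$ nodes, and detach that subtree. Each of its child subtrees has fewer than $s$ nodes, so its depth is less than $s$. Any leftover nodes form a connected set of size less than $s$, adjacent to the root of the last piece. Attach them below that root. ∎

**Lemma 2.** *Suppose that all agents of a cluster know the anchor $a$. The following tasks can be done through actions alone, playing only $a$ and the arms concerned.*

*(i) The root tells agents $1,\dots,q$ a list of at most $k$ distinct arms other than $a$. This takes $k+q$ rounds, and each listed arm is played at most $q$ times.*

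*(ii) Each host reports at most one arm other than $a$ to the root. This takes $2g$ rounds, and each report is played at most $g$ times.*

*(iii) The root has a list of $u\le k$ distinct arms other than $a$, where $k\le L$ and both $k$ and $L$ are fixed in advance. For each listed arm, it learns a total of $L$ fresh samples of that arm and a separate total of $L$ fresh samples of $a$. This takes $O(\sqrt{kL}+kL/s)$ rounds, and each listed arm is played $O(L)$ times in expectation.*

*Proof.* Agents $1,\dots,q$ form a subtree of depth less than $q$.

(i) The root plays the list, padded with $a$. Each of the other agents repeats its parent's action one round later.

(ii) The agent of depth $d$ on the path from host $v$ to the root plays $v$'s report in round $v+g-d$. It plays $a$ if there is no report. Distinct hosts use any given agent in distinct rounds.

(iii) The root puts the list in uniformly random order. By (i), it tells the list to the first $\min\{s,\lfloor\sqrt{kL}\rfloor\}\le L$ agents, in at most $2\sqrt{kL}$ rounds. If $u=0$, nothing more is done. Otherwise the first $q=\min\{s,\lfloor\sqrt{uL}\rfloor\}\le L$ agents share the sampling evenly. This takes at most $2u\lceil L/q\rceil\lesssim\sqrt{kL}+kL/s$ rounds.

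Let $d$ be the least integer with $(u+1)^d>L$. Then $d\le2+\log_2(L/u)\lesssim\sqrt{L/u}$. Each of the $q$ agents writes its $2u$ counts in base $u+1$, with $d$ digits each. It concatenates them, in order of arm label, into one integer. No field overflows when these integers are added, because each total is at most $L$.

Let $a$ stand for the digit $0$, and the $c$-th listed arm for the digit $c$. In round $t+q-j$ of the addition, each non-root agent of depth $j$ plays the $t$-th least significant digit of the sum over its subtree. It can compute this digit from its own digit, its stored carry, and its children's actions in the previous round. The root therefore learns the sum within $2ud+q\lesssim\sqrt{kL}$ rounds.

The digits are independent of the random order of the list. So each digit is represented by a given listed arm with probability at most $1/u$. That arm is thus used as a digit at most $2qd\lesssim\sqrt{uL}\sqrt{L/u}=L$ times in expectation. ∎

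Let $r_N$ be the largest, over all agents, of the expected gap of the arm held at the start of epoch $N$. The *load* $Q$ of a cluster in an epoch is the sum of $L\Delta_i$ over all its tests, where $L$ is the size and $i$ is the arm tested.

**Lemma 3.** *Epoch $N$ can be run on a fixed timetable of $C\tau$ rounds. The tests of a cluster have total size $O(N)$, and the expected regret of the epoch is*
$$\lesssim m\tau(r_N+r_{4N})+\sum_{\text{clusters}}\mathbb EQ.\tag{3}$$

*Proof.* Divide a tournament into stages, one for each test size and one for each level of duels. Let $w$ be the size of a stage times its largest possible number of participants, and put $W=kL_0$. Within step 1, and within step 3, the values of $w$ are distinct powers of $2$ not exceeding $W$. Level $\ell$ has at most two stages, each with $w\le(2^{-\ell/2}+\theta)W$. There are at most $\lambda$ levels. Hence
$$\sum w\lesssim W,\qquad \sum\sqrt w\lesssim(1+\lambda\sqrt\theta)\sqrt W.$$

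A heat has $W\le8\tau$, and the final has $W=N$. This bounds the total size of the tests, and shows that each host works alone for $O(\tau)$ rounds.

Pooled stages have size at least $\tau\ge g$. Their arms are distinct: duplicates arise only when $s<M$, and then the base size of the final is $\tau$, so they are removed before any pooling. Thus Lemma 2(iii) applies. The pooled stages take $O((1+\lambda\sqrt\theta)\sqrt N+N/s)$ rounds. This is $O(\tau)$, because $\theta\ne0$ implies $\sqrt{\lambda N}\le N/s$. The remaining relays take $O(s)$ rounds.

Plays of held arms, of the anchor and of the relayed update give the first term of (3). Every other play is charged to a test of the same arm, as follows.

- An arm sampled for a duel of size $L$ has taken a test of size $L$. Since $L_{\ell+2}\ge2L_\ell$, at most two levels share a size.
- A reported arm has taken a test of size $\tau\ge g$.
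- An arm announced in step 4 has taken a pooled test, of size above $g$, in the same epoch.

Lemma 2 now gives the second term. ∎

We next study one tournament with a fixed anchor $a$. The leaf order is independent of the tests, so we regard it as drawn first. Let $p_\ell(i)$ be the probability that arm $i$ reaches a given node of height $\ell$, where every entrant counts as reaching its leaf. Then $\sum_ip_\ell(i)\le1$. Put $\rho_\ell(i)=\min\{2^\ell/M,1/i\}$. Comparison with an integral gives $\sum_{i\le K}\rho_\ell(i)\le1+\ell$.

The next lemma is a weak form of the monotonicity of balanced tournaments [16]. We prove it directly, since our tournaments also contain tests.

**Lemma 4.** *If the slots are filled at random, then $p_\ell(i)\lesssim\rho_\ell(i)$.*

*Proof.* Fix a node $x$ of height $\ell$. Arm $i$ starts below $x$ with probability at most $2^\ell/M$. It remains to prove $p_\ell(i)\lesssim1/i$ for $i\ge3$, $i\ne a$. Since $p_\ell\le2p_{\ell-1}$, we may assume $2^\ell\le M/2$.

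Let $I=\{j<i:j\ne a\}$, and let $\xi$ count the arms of $I$ that do not start below $x$. Once the other leaves are fixed, the chance that the arm in a given leaf reaches $x$ is nondecreasing in its mean. Indeed, its opponents come from disjoint subtrees, and its chance in each test or duel is monotone. Exchanging the tokens $i$ and $j\in I$ therefore gives
$$\mathbb P(i\text{ reaches }x,\ j\text{ does not start below }x)\le p_\ell(j).$$
Summing over $j$ gives $\mathbb E[\xi\,\mathbb I\{i\text{ reaches }x\}]\le1$.

The variable $\xi$ is hypergeometric, with mean at least $|I|/2$ and variance at most $|I|/4$. By Chebyshev's inequality, $\mathbb P(\xi<|I|/4)\le4/|I|$. Hence $p_\ell(i)\le8/|I|\le24/i$. ∎

Let $B$ be the sum of $L\Delta_i$ over all tests *passed* by arms with $\Delta_i>2\Delta_a$. Let $Y$ be the smaller of $\Delta_a$ and the champion's gap, with $Y=\Delta_a$ if there is no champion.

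**Lemma 5.** *(i) For any entrants, $\mathbb EB\lesssim k\sqrt{L_0}$. If some entrant has gap $x$, then $\mathbb EY\le x+\delta\Delta_a+C/\sqrt{L_0}$.*

*(ii) There is a function $\Phi\ge0$, depending only on the gaps and $M$, with $\sum_{j\ge0}\Phi(4^j)\lesssim1$ and the following property. If the slots are filled at random and $\theta=0$, then*
$$\mathbb EB\lesssim k\sqrt{L_0}\,\Phi(L_0),$$
*and, when $a\neq1$,*
$$\mathbb E[Y\mid\text{arm 1 enters}]\le\delta\Delta_a+C\,\Phi(L_0)/\sqrt{L_0}.$$

*Proof.* We begin with $B$. Suppose $\Delta_i>2\Delta_a$, let $L=2^hL_0$, and put $y=\Delta_i\sqrt L/(4z_h)$. The expected deficit is at least $2yz_h\sqrt L$. If $y\ge1$, this exceeds the threshold by at least $y\sqrt L$. So in all cases
$$\mathbb P(\text{pass})\le e^{1-y^2},\qquad L\Delta_i\,\mathbb P(\text{pass})\lesssim z_h\sqrt L\,\phi(y).\tag{4}$$

Let $h_+=\max\{h,0\}$. Since $L_\ell\le2^\ell L_0$, an arm takes this test only after reaching height $h_+$. The expected number of such tests of arm $i$ is therefore at most $k2^{-h_+}p_{h_+}(i)$. Thus
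$$\mathbb EB\lesssim k\sqrt{L_0}\sum_h2^{-|h|/2}z_h\sum_ip_{h_+}(i)\,\phi\Big(\frac{\Delta_i\sqrt{2^hL_0}}{4z_h}\Big).\tag{5}$$
The double sum is $O(1)$, which proves the bound on $B$ in (i).

Let $\Phi_1(L_0)$ be the double sum in (5), taken over all $h\in\mathbb Z$ and with $\rho$ in place of $p$. Under random filling, Lemma 4 gives $\mathbb EB\lesssim k\sqrt{L_0}\,\Phi_1(L_0)$. Summing over $j$ first,
$$\sum_j\Phi_1(4^j)\lesssim\sum_h2^{-|h|/2}z_h(1+h_+)\lesssim1.$$

To bound $Y$, we *track* an entrant. The tracked arm is replaced by any arm that beats it, or by the retained copy if it is discarded as a duplicate. Tracking stops when the tracked arm fails a test. Let $X$ be the gap of the last tracked arm.

Call a failure *false* if the failing arm has gap at most $\Delta_a$. Each index $h$ occurs at most once along the track. So a false failure has probability at most $\sum_he^{-8-|h|}<\delta$. In its absence, either the last tracked arm is the champion or $X>\Delta_a$. Hence
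$$Y\le X\quad\text{unless the track ends in a false failure.}\tag{6}$$

In a duel of size $L$, the positive part of the change in the tracked gap has conditional expectation at most
$$\sup_{d\ge0}de^{-Ld^2}\le L^{-1/2}.\tag{7}$$
Since $\sum_\ell L_\ell^{-1/2}\lesssim L_0^{-1/2}$ and always $Y\le\Delta_a$, part (i) follows.

For (ii), condition on the leaf of arm 1 and track that arm. The sibling subtree met at level $\ell$ is distributed as a randomly filled subtree conditioned to exclude arm 1. This conditioning event has probability at least $1/2$. So the opponent is arm $i$ with probability at most $2p_\ell(i)$.

Let $\eta_\ell=(\ell+2)^{-2}$. Let $X_\ell$ be the tracked gap before level $\ell$, frozen once tracking stops. An opponent $i$ either has $\Delta_i\le X_\ell/(1-\eta_\ell)$, or is worse than the tracked arm by more than $\eta_\ell\Delta_i$. Therefore
$$\mathbb EX_{\ell+1}\le\frac{\mathbb EX_\ell}{1-\eta_\ell}+2\sum_ip_\ell(i)\,\Delta_ie^{-L_\ell\eta_\ell^2\Delta_i^2}.$$
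We have $X_0=0$ and $\prod_\ell(1-\eta_\ell)^{-1}=2$. By Lemma 4, $\mathbb EX\lesssim\Phi_2(L_0)/\sqrt{L_0}$, where
$$\Phi_2(L_0)=\sum_{\ell\ge0}\frac{2^{-\ell/4}}{\eta_\ell}\sum_i\rho_\ell(i)\,\phi\Big(\eta_\ell\Delta_i\sqrt{2^{\lfloor\ell/2\rfloor}L_0}\Big).$$
Finally, $\sum_j\Phi_2(4^j)\lesssim\sum_\ell2^{-\ell/4}(\ell+2)^3\lesssim1$. Take $\Phi=\Phi_1+\Phi_2$ and use (6). ∎

From now on, $B$ denotes the total over all tournaments of a cluster in an epoch, and $Y$ refers to the final. There are at most $9M$ entrants in all. Each test, other than an entrant's first, has twice the size of a test that it passed. Together with Lemma 3, this gives
$$Q\lesssim N\Delta_a+M+B.\tag{8}$$
Let $Z$ be the gap of the final's champion if that gap exceeds $2\Delta_a$, and zero otherwise. The champion has passed a test of size $N$. Hence the updated arm $a'$ satisfies
$$\Delta_{a'}\le2Y+Z,\qquad Z\le B/N.\tag{9}$$
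Let $N_1$ be the first late epoch.

**Lemma 6.** *The expected regret before epoch $N_1$ is $O(m\sqrt K)$, and $N_1r_{N_1}\lesssim m\sqrt K+\min\{M,H\}$.*

*Proof.* For an early epoch, put $\kappa_N=\sqrt M\,\Phi(N/M)+\sqrt s\,\mathbb I\{s<M\}$. Since $s$ doubles from one early epoch to the next, $\sum_N\kappa_N\lesssim\sqrt M$. We claim that, given the anchor,
$$\mathbb EB\lesssim\kappa_N\sqrt N,\qquad\mathbb EY\le3\delta\Delta_a+C\kappa_N/\sqrt N.\tag{10}$$
The second bound is trivial if $a=1$, so we assume $a\neq1$ when proving it.

If $s\ge M$, the final is a randomly filled tournament with $M$ slots, and Lemma 5(ii) gives (10).

If $s<M$, the bound on $B$ follows from Lemma 5(ii) for the heats and Lemma 5(i) for the final. Arm 1 misses every heat with probability $(1-8/s)^s<\delta$. Otherwise, apply Lemma 5(ii) to the first heat that contains it; the heats are independent. If that heat's champion is better than $a$, apply Lemma 5(i) to this champion in the final. If not, use $Y\le\Delta_a$. This proves (10).

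By (9) and (10), $r_{4N}\le r_N/8+C\kappa_N/\sqrt N$. Multiplying by $\sqrt{4N}$ and summing,
$$\sum_{N\le N_1}\sqrt N\,r_N\lesssim\sqrt M+\sum_N\kappa_N\lesssim\sqrt K.\tag{11}$$

An early epoch has at most $m/\sqrt N$ clusters. By (3), (8) and (10), its regret is
$$\lesssim m\big(\sqrt N(r_N+r_{4N})+M/\sqrt N+\kappa_N\big).$$
These terms sum to $O(m\sqrt K)$. Relaying $\alpha$ costs at most $m\log_2M+m^2r_{N_1}$. This is also $O(m\sqrt K)$, by (11) and $m<\sqrt{N_1}$.

If there is an early epoch, then $N_1\le4m^2$, and (11) gives $N_1r_{N_1}\lesssim m\sqrt K$. Otherwise $N_1=M$ and the held arms are uniform. Then $N_1r_{N_1}\le32\sum_i\Delta_i\le32\min\{M,H\}$. ∎

Fix a late epoch $N_*$. Write $Q_N$ for the load in a late epoch $N$, and put $S=\sum_{N_1\le N\le4N_*}Nr_N$.

**Lemma 7.** *Arm 1 is suspended during a late epoch $N$ with probability at most $N^{-2}$. Moreover,*
$$\sum_{N_1\le N\le N_*}\mathbb EQ_N\lesssim H\ln N_*+S+1.$$

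*Proof.* Fix an era $J$, truncated at $N_*$. There are $2K\le2\cdot16^J$ ledgers. Each receives at most $4N$ pairs in epoch $N$, and hence at most $2\cdot16^J$ pairs in the era. The deficit of a pair for arm $i$ lies in $[-1,1]$. Its conditional mean is $\Delta_i-\Delta_a$, where $a$ is the anchor at the time.

Let $\mathcal G$ be the event that, in every ledger, every run of $t$ consecutive pairs has deficit within $6\sqrt{Jt}$ of the sum of these means. The Azuma–Hoeffding inequality and a union bound give
$$\mathbb P(\mathcal G^c)\le16\cdot16^{3J}e^{-18J}\le16^{-2J}.$$
For arm 1 the conditional means are nonpositive, so it is never suspended on $\mathcal G$. This proves the first claim.

Now work on $\mathcal G$, and let $\Delta_i>0$. Consider a run of $t$ pairs for arm $i$ whose deficit is at most $6\sqrt{Jt}$. Let $A$ be the sum of the anchors' gaps over the run. Then $t\Delta_i\le A+12\sqrt{Jt}$, and so
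$$t\Delta_i\le2A+144J/\Delta_i.\tag{12}$$

Consider the last epoch of the era in which $i$ is an entrant. It is not suspended then, so (12) applies to the earlier contents of both its ledgers. In that epoch it enters at most two tournaments. In each, (12) applies to the largest test it passes, because $z_h^2\le8+4J\le36J$. All its tests in that tournament have total size at most four times the size of this test, or total size $1$ if it passes none.

We have used at most four runs per arm, and the tests of epoch $N$ have total size $O(N)$. So on $\mathcal G$ the load of the era is $\lesssim JH+\sum_NN\Delta_{a_N}$, where $a_N$ is the anchor of epoch $N$. The load is always $O(16^J)$, so $\mathcal G^c$ contributes $O(16^{-J})$ in expectation. Sum over the powers of two $J\le\log_4N_*$. ∎

**Lemma 8.** $S\lesssim N_1r_{N_1}+\min\{\sqrt{MN_*},\ \lambda H+m\sqrt K\}$.

*Proof.* Any recursion $r_{4N}\le r_N/8+\varepsilon_N$, multiplied by $4N$ and summed, gives
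$$S\le2N_1r_{N_1}+8\sum_{N_1\le N\le N_*}N\varepsilon_N.\tag{13}$$
We derive two such recursions.

Condition on $\alpha$ and on the history before epoch $N$. By Lemma 7, suspension of arm 1 adds at most $N^{-2}$ to $\varepsilon_N$, and hence $O(1)$ to (13). If $a=1$, then $Y=0$. In the remaining case, track arm 1 through its heat, if there is one, and on through the final. Statement (6) still holds, and a false failure has probability at most $2\delta$.

Duel sizes are below $\tau$ in a heat and at least $\tau$ in the final. So along the track they are nondecreasing, they are at least $N/M$, and each occurs at most twice.

*First recursion.* By (7), $\mathbb EY\le2\delta\Delta_a+C\sqrt{M/N}$. Lemma 5(i) gives, in every case,
$$\mathbb EB\lesssim\sqrt{MN}.\tag{14}$$
By (9) we may take $\varepsilon_N=C\sqrt{M/N}$, which proves the first bound.

*Second recursion.* For $\Delta_i>0$, let $w_i=1+s\,\mathbb I\{i\text{ and }1\text{ have the same owner}\}$. If $s\ge M$, distinct arms have distinct owners. If $s<M$, they share an owner with probability $(M/s-1)/(M-1)\le1/s$. Thus $\mathbb Ew_i\le2$. Define
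$$F(L)=\sum_{i:\Delta_i>0}w_ie^{-L\Delta_i^2},\qquad V(\Lambda)=\sum_{L<\Lambda}LF(L).$$
Let $\Lambda_N$ be the largest power of $2$ with $4\lambda V(\Lambda_N)\le\delta N$, or $\infty$ if all of them qualify. It is well defined because $V(1)=0$, and it is random only through $\alpha$. Let $\Lambda'_N=\Lambda_N$ if $\theta\ne0$, and $\Lambda'_N=\min\{\Lambda_N,\lambda N/M\}$ if $\theta=0$.

Every level with $L_\ell<\Lambda'_N$ satisfies $L_\ell\ge2^\ell L_0/\lambda$. For $\theta\ne0$ this holds by definition. For $\theta=0$, the bound $L_0\ge N/M$ gives $2^{\lfloor\ell/2\rfloor}<\lambda$. Hence $2^{\lceil\ell/2\rceil}\le\lambda$, which is the claim.

At such a level, a given other entrant $i$ starts in the sibling subtree of the track with probability
$$\frac{2^\ell}{k-1}\le\frac{2\lambda L_\ell}{kL_0}.$$
Here $kL_0=N$ in the final, and $kL_0=N/s$ in a heat, where $i$ must share the owner of arm 1. So the probability that the tracked arm is optimal and loses to a suboptimal arm at this level is at most $2\lambda L_\ell F(L_\ell)/N$. Over all such levels, these probabilities add up to at most $4\lambda V(\Lambda'_N)/N\le\delta$.

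Outside this event, the tracked gap stays zero until the duel size reaches $\Lambda'_N$. By (6) and (7),
$$\mathbb EY\le3\delta\Delta_a+C/\sqrt{\Lambda'_N}.$$
Removing the conditioning and using (9), we may take
$$\varepsilon_N=C\,\mathbb E\big[(\Lambda'_N)^{-1/2}\big]+\mathbb EZ+N^{-2}.$$
It remains to bound three sums.

First, if $\Lambda_N=\Lambda<\infty$, then $N<4\lambda V(2\Lambda)/\delta$. The epochs grow geometrically, so
$$\sum_N\frac N{\sqrt{\Lambda_N}}\lesssim\lambda\sum_\Lambda\frac{V(2\Lambda)}{\sqrt\Lambda}\lesssim\lambda\sum_L\sqrt L\,F(L)=\lambda\sum_{i:\Delta_i>0}\frac{w_i}{\Delta_i}\sum_L\phi(\Delta_i\sqrt L).$$
The expectation of the right side is $O(\lambda H)$.

Second, the cap in $\Lambda'_N$ applies only when $N<\lambda s^2$. It contributes at most $\sum_{N<\lambda s^2}\sqrt{MN/\lambda}\lesssim m\sqrt K$.

Third, the champion's test of size $N$ has $z_h^2=8+\log_2g\le2\lambda$. By (4),
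$$\sum_NN\,\mathbb EZ\le\sum_{i:\Delta_i>0}\sum_NN\Delta_i\,e^{1-N\Delta_i^2/(32\lambda)}\lesssim\lambda H.$$
Substituting these bounds in (13) completes the proof. ∎

*Proof of Theorem 1.* If $n\le\sqrt K$, then $R(n)\le m\sqrt K$. If no late epoch has begun by round $n$, Lemma 6 applies. Otherwise $n>\max\{m,\sqrt K\}$, because relaying $\alpha$ takes more than $m$ rounds.

Let $N_*$ be the last epoch begun. Either $N_*=M$, or the preceding epoch lasted at least $N_*/(4m)$ rounds. So $N_*\le\max\{M,4mn\}$, and both $\ln N_*$ and $\lambda$ are $O(\ln n)$. Late epochs have $m\tau<2N$. By Lemmas 3 and 6,
$$R(n)\lesssim m\sqrt K+S+\sum_{N_1\le N\le N_*}\mathbb EQ_N.$$
Lemmas 6, 7 and 8 now give $R(n)\lesssim m\sqrt K+H\ln n$.

For the other bound, if $mn<M$ then $R(n)\le mn\le\sqrt{Mmn}$. Otherwise $N_*\le4mn$, and (8) and (14) give $\mathbb EQ_N\lesssim Nr_N+\sqrt{MN}$. Lemmas 6 and 8 then give $R(n)\lesssim m\sqrt K+\sqrt{Kmn}$. ∎

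## Appendix B

*Proof of Theorem 2.* Fix all coins, and run the policy with every reward equal to zero. The action $a^v(t)$ can be influenced only by pulls made in a round $t'<t$ within distance $t-t'$ of $v$. Counting $a^v(t)$ itself, these are at most $t^2$ pulls.

Suppose that none of them is arm $i$. Then changing the reward of arm $i$ to $1$ leaves $a^v(t)$ unchanged, so $v$ does not play $i$ in round $t$. For uniformly random $i$, agent $v$ therefore has expected regret at least $1-t^2/K$ in round $t$. Sum over all $v$ and over $t\le\min\{n,\sqrt{K/2}\}$, and choose the worst $i$. ∎

## Appendix C

*Proof of Theorem 3.* With messages, the centre runs successive elimination and assigns at least $K$ leaves to each active arm in each round. By Hoeffding's inequality, thresholds of order $\sqrt{\ln K/(Kt)}$ ensure, with probability at least $1-1/K$, that for every $t\le n$ all arms active after round $t$ have gap $O(\sqrt{\ln K/(Kt)})$. The regret is then $\lesssim K^2(1+\sqrt{n\ln K/K}+n/K)\lesssim K^2$.

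Now consider a policy without messages. We may assume that its worst-case regret is at most $K^{13/6}$. Let $\gamma=K^{-1/2}$. For a set $S$ of arms, let $\mathbb P_S$ refer to Bernoulli rewards with mean $1/2-\gamma$ on $S$ and $1/2$ elsewhere. Let $T(A)$ be the network's total number of pulls of the arms in a set $A$.

*Step 1: the centre's record nearly determines the pulls.* The centre has $(2K)^n=e^{o(K)}$ possible records $\pi$ of actions and rewards. For fixed $\pi$, run each leaf with its own coins and rewards as if it were shown $\pi$. These runs are independent. Let $T^\pi(A)$ count their pulls in $A$, and put $f_\pi(A)=\mathbb E_\emptyset T^\pi(A)$.

For one leaf, the log-likelihood ratio between $\mathbb P_S$ and $\mathbb P_\emptyset$ is a sum of $n$ terms. Each has size $O(\gamma)$ and conditional mean $O(\gamma^2)$ under either law. Since $n\gamma^2\le1/\ln^2K$, Azuma's inequality puts the ratio in $[1/2,2]$ except with probability $e^{-\Omega(\ln^2K)}$, under either law. Hence
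$$f_\pi(A)/2-1\le\mathbb E_ST^\pi(A)\le2f_\pi(A)+1.$$

Each leaf contributes at most $n$ pulls. By Bernstein's inequality, $T^\pi(A)$ differs from its mean by at most half that mean plus $CnK$, except with probability $2e^{-2K}$. Take a union bound over all $\pi$ and $A$. Then, with probability $1-o(1)$, the realised record $\pi$ satisfies
$$f_\pi(A)/4-CnK\le T(A)\le3f_\pi(A)+CnK\quad\text{for all }A.\tag{15}$$

*Step 2: no record avoids the poor arms.* Draw $S$ uniformly from all subsets of the arms. For each $\pi$, sort the arms by decreasing $f_\pi(\{i\})$, and let $U_\pi$ consist of the first $k_0=\lceil K/8\rceil$. By Hoeffding's inequality and a union bound, the following hold with probability $1-o(1)$:

- $|S|\le5K/8$;
- for every $\pi$ and every $k\ge k_0$, at least $k/3$ of the first $k$ arms lie in $S$.

Write the sorted values as $f_1\ge\dots\ge f_K$, with $f_{K+1}=0$. Summation by parts gives
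$$f_\pi(S)\ge\sum_{k\ge k_0}(f_k-f_{k+1})\frac k3\ge\frac13f_\pi(U_\pi^c).$$
Together with (15), this yields $T(U_\pi^c)\le36\,T(S)+CnK$ for the realised $\pi$.

*Step 3: some good arm is underexplored.* Unless $S$ contains every arm, the regret assumption gives $\mathbb E_ST(S)\le K^{13/6}/\gamma=K^{8/3}$. By Markov's inequality, with probability at least $1/2$ we have both $|S|\le5K/8$ and $T(U_\pi^c)\le C_1K^{8/3}$, for an absolute constant $C_1$.

Put $u=\lceil8C_1K^{5/3}\rceil$. On this event, at least $3K/8-k_0-K/8\ge K/10$ arms outside $S$ are pulled at most $u$ times. By averaging, there exist $S$ and $i\notin S$ with $\mathbb P_S(T(\{i\})\le u)\ge1/20$.

Raise $\mu_i$ to $1/2+c/\sqrt u$, for a small absolute constant $c>0$. Let the network's successive pulls of $i$ read from one sequence of rewards. The event $\{T(\{i\})\le u\}$ depends on this sequence only through its first $u$ entries. By Pinsker's inequality, the event still has probability at least $1/40$. The regret on the new instance is therefore at least
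$$\frac{c\,(K^2n-u)}{40\sqrt u}\gtrsim\frac{K^{13/6}}{\ln^2K}.\qquad∎$$

## Appendix D

*Proof of Theorem 4.* We may assume $mK\le u^{1/8}$. Pinsker's inequality gives $t_i\le\lceil u/(2\epsilon^2)\rceil\le\lceil u^2\rceil$, so step 2 has enough rounds. Step 1 and all the relays cost $O(u^{5/8}\max_i\Delta_i)=O(u^{5/8}H)$.

A suboptimal $b$ is accepted with conditional probability at most $1/n$. Indeed, if $\mu_b\le y$, this probability is at most $e^{-2u^2\epsilon^2}\le e^{-u}$. If $\mu_b>y$, then $\mu_1>y$, and Chernoff's bound for arm 1 gives $e^{-t_1kl(x_1,y)}\le e^{-u}$. Wrong acceptance therefore costs at most $m$ in expectation.

Let $\mathcal E$ be the event that $|\hat\mu_i-\mu_i|\le\epsilon$ for all $i$. Since $\mathbb P(\mathcal E^c)\le2Ke^{-2u^{3/8}}$, step 2 costs $O(1)$ in expectation outside $\mathcal E$. If step 2 is reached on $\mathcal E$, then $b$ is the unique optimal arm, and
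$$y-x_i\ge\max\{\epsilon,\Delta_i-7\epsilon\}\ge\Delta_i/8.$$
In that case step 2 costs $\sum_{i\neq b}\Delta_it_i\lesssim Hu$. In all cases, steps 1 and 2 also cost at most $O(mKu^2+m^2)\lesssim\sqrt n$. Together with Theorem 1, this proves (1).

Now fix the network and an instance with a unique optimal arm, and let $n\to\infty$. On $\mathcal E$, for large $n$, step 2 is reached with $b=1$, and
$$\mu_i+\epsilon\le x_i\le\mu_i+3\epsilon,\qquad\mu^*-4\epsilon\le y\le\mu^*-2\epsilon.$$
Also $kl(x_i,y)\le\ln\frac1{1-y}\le\ln\frac1\epsilon$. By Hoeffding's inequality, rejection then has probability at most $Ke^{-2\epsilon^2u/\ln(1/\epsilon)}=o(1)$. By Theorem 1, the fallback contributes $o(\ln n)$. Hence
$$R(n)\le\sum_{i:\Delta_i>0}\frac{\Delta_i\ln n}{kl(\mu_i+3\epsilon,\ \mu^*-4\epsilon)}+o(\ln n).$$
Since $\epsilon\to0$, the first inequality of the theorem follows. The second is Pinsker's inequality. ∎
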